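\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator*{\Res}{Res}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\bH}{\boldsymbol H}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\tP}{\widetilde P}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{On the smallest mutual information of a multiple antenna time and
frequency dependent channel: a fermionic operator approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a stationary Gaussian multipath channel with $T$ transmit and $N$
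receive antennas, known at the receiver and fed with a white Gaussian input.
The antenna links are independent and share an arbitrary delay--Doppler
scattering function. We study the infimum of the mutual information over all
scattering functions, and compare it with an explicit sum of $N+T-1$
logarithms, obtained by replacing the Gaussian entries in Telatar's formula with
fermionic annihilation operators. The two quantities are shown to be equal in
three cases: at every SNR when $\min(N,T)\le2$; for all $N,T$ when the SNR is
below a threshold, which grows as a power of $T$ for comparable arrays; and for
all $N,T$ when the SNR is large enough. In the remaining range we prove that
they differ by at most $12\sqrt{\min(N,T)}$ nats. For centered square channels,
it follows that the Marchenko--Pastur approximation per antenna holds uniformly
over the scattering functions if and only if
$\log^+\mathrm{SNR}=o(\sqrt N)$.
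\end{abstract}

\section{Introduction and problem statement}

Telatar's formula \cite{tel} gives the mutual information of a multiple antenna
Rayleigh channel as $\EE\log\det(I+\rho GG^*/T)$, where $G$ is an $N\times T$
standard complex Gaussian matrix and $\rho$ is the Signal to Noise Ratio (SNR).
It applies to channels that vary in time only, or in frequency only. A mobile
channel does both. Since delays and Doppler shifts do not commute, the channel
no longer splits into parallel Gaussian matrices, and its mutual information
depends on the \emph{scattering function}, which distributes the power over the
delays and the Doppler shifts \cite{bello}.

Hachem, Moustakas and Pastur \cite{hmp} expressed this mutual information
through the density of states of an ergodic operator. They observed that little
could be said about it in general, and found its behavior per antenna as
$N,T\to\infty$, at a fixed SNR and for a bounded coherence time. For centered
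channels, the limit is the Marchenko--Pastur value and retains nothing of the
scattering function. For fixed $N$ and $T$, the mutual information has been
represented by Lyapunov exponents \cite{lzs} and by a matrix recursion
\cite{hhs}. Other works diagonalize the channel approximately \cite{fs}, or
bound the capacity over a class of channels with a small spread \cite{dmb}.

This leaves open how much time and frequency selectivity can cost with a given
number of antennas. To be specific, let the received signal be
\[
Y(k)=\sqrt{\rho/T}\sum_{\ell=-L}^L H(k,k-\ell)S(k-\ell)+V(k),
\]
where $S(k)\in\CC^T$ and $V(k)\in\CC^N$ are standard white complex Gaussian
processes, and $S$, $V$ and $H$ are independent. We look for the infimum
$I_{\min}$ of the mutual information rate between $S$ and $(Y,H)$ over all $L$
and all scattering functions. It is the best lower bound that uses only $N$,
$T$ and $\rho$.

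Our candidate is Telatar's formula with $G$ replaced by $\sqrt2\,C$, where the
entries of $C$ satisfy the canonical anticommutation relations (CAR). The
eigenvalues of $CC^*$ are integers with explicit multiplicities. For two
antennas on each side, for instance, we prove that
\begin{equation}\label{two}
I_{\min}=\tfrac34\log(1+\rho)+\tfrac14\log(1+2\rho)+\tfrac14\log(1+3\rho)
\qquad\text{for all }\rho>0 .
\end{equation}
We prove the general formula when one side has at most two antennas, and, for
all arrays, below one SNR threshold and above another. In particular, in the
regime of \cite{hmp} it is an exact identity as soon as the arrays are large
enough. Between the two thresholds, for $\min(N,T)\ge3$, we only obtain it up to
an additive gap that does not depend on the SNR. We conjecture that it is exact
there too.

Anticommuting operators are known to be extremal in two related scalar
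coefficient problems. They give the best constant in the noncommutative
Khintchine inequality of Haagerup and Musat \cite{hm}, and the largest ratio of
noncommutative to commutative rank, as shown by Derksen and Makam \cite{dm}.
These results correspond to $N=T=1$, where a second moment estimate suffices for
our problem as well. Several antennas require more. Our main new tool is a
determinant inequality that replaces each Gaussian entry with a single nilpotent
operator. We combine it with a central limit argument in the manner of Speicher
\cite{spe}, a diamagnetic estimate (see \cite{ll}), and a triangular
decomposition similar to the one used for exterior multiplication in \cite{dm}.
For large arrays, we adapt the polynomial method of Chen, Garza-Vargas, Tropp
and van Handel \cite{cgtv} so that its error term vanishes at the fermionic
model. This turns an asymptotic expansion into an exact inequality.

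The results are stated in Section~\ref{results} and illustrated in
Section~\ref{examples}. Section~\ref{tools} sets up the tools, and
Sections~\ref{prf-nil}--\ref{prf-gap} contain the proofs of the theorems.

\section{Assumptions and the results}\label{results}

A scattering function is a probability measure $\nu$ on
$\{-L,\ldots,L\}\times\RR/\ZZ$, for some finite $L$. We write $H=A+X$ and assume
the following.
\begin{enumerate}
\item The $N\times T$ matrices $A(k,k-\ell)$ are deterministic and do not depend
on $k$.
\item The field $X$ is centered, circularly symmetric and Gaussian, with
\[
\EE\bigl[X_{ab}(k,k-\ell)\bar X_{a'b'}(k',k'-\ell')\bigr]
=\delta_{aa'}\delta_{bb'}\delta_{\ell\ell'}
\int e^{2\imath\pi f(k-k')}\,\nu(\{\ell\}\times df).
\]
\end{enumerate}
Thus $\rho$ is the SNR of the scattered part. The model of \cite{hmp} is the case
where $\nu$ is a product measure and the covariance is summable. Let $H^n$
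consist of the block rows $0,\ldots,n-1$ of $H$, and put
\[
I(\nu,A)=\lim_{n\to\infty}\frac1n\,\EE\log\det\Bigl(I+\frac\rho T H^nH^{n*}\Bigr),
\qquad I_{\min}=\inf_{L,\nu,A}I(\nu,A).
\]
The limit exists because the sequence of expectations is subadditive, by
stationarity and Fischer's inequality. We write $I(\nu)=I(\nu,0)$,
$N_-=\min(N,T)$, $N_+=\max(N,T)$ and $M=N+T-1$.

Let $\beta_{N,v}$ and $\beta'_{T,v}$ be independent binomial variables with
parameters $(N,v)$ and $(T,v)$. Define $m_1,\ldots,m_M$ by the polynomial
identity
\begin{equation}\label{mk}
\sum_{k=1}^M m_k(1-z^k)=\frac1v\,\EE\min(\beta_{N,v},\beta'_{T,v}),
\qquad v=\frac{1-z}2 .
\end{equation}
These numbers are nonnegative by Lemma~\ref{spectrum} below. Set
\[
\cK=\sum_{k=1}^M m_k\log\Bigl(1+\frac{2k\rho}T\Bigr),
\qquad
r(N,T)=\sum_{k=1}^Mm_k=2\,\EE\min(\beta_{N,1/2},\beta'_{T,1/2}).
\]

For $\xi=(\ell,f)$ and $\xi'=(\ell',f')$, let $[\xi,\xi']=f\ell'-f'\ell$ modulo
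one. With $\xi_1,\xi_2,\xi_3$ independent of law $\nu$, define
\[
\eps(\nu)=2+2\,\EE\cos2\pi\bigl([\xi_1,\xi_2]+[\xi_2,\xi_3]+[\xi_3,\xi_1]\bigr).
\]
This number measures how far the paths of the channel are from anticommuting.

\begin{proposition}\label{attain}
If $\eps(\nu_m)\to0$, then $I(\nu_m)\to\cK$ for all $N,T,\rho$. There is such a
sequence whose covariances are summable. In particular, $I_{\min}\le\cK$.
\end{proposition}

The converse inequality is our main result.

\begin{theorem}\label{main}
There exist an absolute constant $\kappa>0$ and finite numbers $\rho_0(N,T)$ such
that
\[
I_{\min}=\cK
\]
in each of the following cases:
\begin{itemize}
\item[i)] $N_-\le2$, for every $\rho>0$;
\item[ii)] $\rho N_+/T\le\kappa N_+^{1/14}$;
\item[iii)] $\rho\ge\rho_0(N,T)$.
\end{itemize}
In cases ii) and iii), there is moreover $c=c(N,T,\rho)>0$ such that
$I(\nu,A)\ge\cK+c\,\eps(\nu)$ for all $\nu$ and $A$.
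\end{theorem}

The next theorem has no restriction on the parameters. For $x,y,t>0$, let
$R(x,y,t)$ be the smaller root of $(x-R)(y-R)=tR$, and let
\[
\Psi(x,y,t)=-x\log(1-R/x)-y\log(1-R/y)-R .
\]
Then $I_{\rm MP}=\Psi(N,T,T/\rho)$ is the Marchenko--Pastur value, which is $N$
times the approximation of \cite{hmp} for a centered channel.

\begin{theorem}\label{gap}
Let $I_*=I_{\rm MP}-(N_--r(N,T))\log^+(\rho/T)$. For all $N,T,\rho$,
\[
I_*-8\sqrt{N_-}\le I_{\min}\le\cK\le I_*+4\sqrt{N_-}.
\]
Moreover, $I(\nu)\le I_{\rm MP}+2\sqrt{N_-}$ for every $\nu$.
\end{theorem}

Let us comment on these results. The mean absolute deviation of the binomial law
gives
\[
N-r(N,N)=N\binom{2N}N4^{-N}\sim\sqrt{N/\pi}.
\]
Hence, for $N=T\to\infty$ and an SNR $\rho_N$, Theorem~\ref{gap} shows that
$\sup_\nu|I(\nu)-I_{\rm MP}|/N\to0$ if and only if $\log^+\rho_N=o(\sqrt N)$. No
assumption on the coherence time is needed.

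In cases ii) and iii), a sequence of centered channels is minimizing if and only
if $\eps(\nu_m)\to0$. If $\nu$ is a product, with delay profile $p_\ell$ and time
covariance $\gamma$, then $\eps(\nu)=2+2\tr\Xi^3\ge2$, where $\Xi$ is the positive
semidefinite matrix $[\sqrt{p_\ell p_{\ell'}}\,\gamma(\ell-\ell')]$. So our lower
bounds apply to the channels of \cite{hmp}, but in these two cases they are
approached only when the Doppler spectrum depends on the delay.

\section{Examples}\label{examples}

For $N=1$, one has $m_k=2^{-T}\binom Tk$. In particular,
$I_{\min}=\frac12\log(1+2\rho)$ for a single antenna link. For $N=T=2$, the right
hand side of \eqref{mk} is $4v-4v^2+2v^3$, which gives \eqref{two}. For $N=T=3$,
\[
(m_1,\ldots,m_5)=\tfrac1{16}(15,6,6,3,3).
\]
Thus $I_{\min}/\log\rho$ tends to $1/2$, $5/4$ and $33/16$ for $N=T=1,2,3$, while
Telatar's formula gives $1$, $2$ and $3$. The infimum is taken here before the
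limit $\rho\to\infty$.

The minimizing sequence constructed below has $m$ paths of equal power, with
delays $3^j$ and Doppler shifts close to $3^{-j}/2$. The product of its delay
spread and its Doppler spread is unbounded.

\section{Finite matrices, words and fermions. Proof of
Proposition~\ref{attain}}\label{tools}

From now on, $t=T/\rho$. For a matrix made of $D\times D$ blocks, we write
$\tau=D^{-1}\tr$, so that an identity block has trace one. We put
\[
\Lambda(Z)=\tau\log(I+ZZ^*/t),\qquad F(Z)=\EE\Lambda(Z).
\]

\subsection{Reduction to finite centered matrices}

If $B(w)$ is a matrix polynomial in $w\in\CC$ with full column rank, then
\begin{equation}\label{subh}
w\longmapsto\log\det B(w)^*B(w)\quad\text{is subharmonic},
\end{equation}
since by the Cauchy--Binet formula the determinant is a sum of squared moduli of
polynomials. Apply this to the identity stacked over $t^{-1/2}(X^n+wA^n)$. The
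expectation depends only on $|w|$, by circular symmetry, so that
$I(\nu,A)\ge I(\nu)$. We may therefore assume that $A=0$.

For $\xi=(\ell,f)$, let $(U_\xi x)(k)=e^{2\imath\pi fk}x(k-\ell)$. On $l^2(\ZZ)$,
\begin{equation}\label{weyl}
U_\xi U_{\xi'}=e^{2\imath\pi[\xi,\xi']}U_{\xi'}U_\xi .
\end{equation}
The same formula for $0\le k<n$, with $k-\ell$ read modulo $n$, defines a unitary
matrix. Reading the column indices of $H^n$ modulo $n$, we obtain an $N\times T$
array $\bH=[h_{ab}]$ of independent circularly symmetric Gaussian $n\times n$
matrices such that
\begin{equation}\label{cov}
\EE\,h_{ab}\otimes\bar h_{ab}=\EE\,U\otimes\bar U,
\end{equation}
where $U=U_\xi$ and $\xi\sim\nu$. The Gram matrices of $\bH$ and $H^n$ agree once
the first and last $L$ time instants are deleted. This deletion changes the
expected log determinants by a quantity bounded in $n$. Hence
\begin{equation}\label{lim}
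I(\nu)=\lim_{n\to\infty}F(\bH).
\end{equation}

We call \eqref{cov} the \emph{Gaussian model} of $U$, for any random unitary
matrix $U$. Taking adjoints exchanges $N$ and $T$ at fixed $t$, and preserves
$F$ and $\cK$. For a channel it replaces $\xi$ with $-\xi$, which preserves
$\eps(\nu)$. We may thus assume $N\le T$ whenever convenient.

\subsection{Words}

Let $U_1,U_2,\ldots$ be independent copies of $U$. Write
$\|W\|_2^2=\EE\tau(W^*W)$ and
\[
\eps=\|U_1U_2^*U_3+U_3U_2^*U_1\|_2^2 .
\]
A word $W=U_{i_1}U_{j_1}^*\cdots U_{i_p}U_{j_p}^*$ is \emph{balanced} if
$(j_1,\ldots,j_p)$ is a permutation of $(i_1,\ldots,i_p)$. Throughout,
$\Gamma_0,\Gamma_1,\ldots$ denote anticommuting Hermitian unitary matrices. Let
$s(W)=\pm1$ be the value of a balanced word when each $U_i$ is replaced with
$\Gamma_i$.

\begin{lemma}\label{words}
A balanced word of length $2p$ satisfies
$0\le1-s(W)\,\Re\,\EE\tau(W)\le p^4\eps/2$.
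\end{lemma}
\begin{proof}
Choose two letters $U_i$ and $U_i^*$ whose distance is minimal over all $i$. If
they are adjacent, cancel them. Otherwise, $U_i$ and the next two letters in the
direction of $U_i^*$ have three distinct indices, by minimality. Reversing these
three letters and changing the sign of the word costs $\sqrt\eps$ in the norm
$\|\cdot\|_2$, and lowers the minimal distance by at least two. At most $p^2$
reversals reduce the word to $\pm I$. These operations are exact for the
$\Gamma_i$, so $\|W-s(W)I\|_2\le p^2\sqrt\eps$. Square this inequality.
\end{proof}

A \emph{pairing} $\pi$ of order $p$ matches the $p$ unstarred positions of an
alternating word with its $p$ starred positions. Giving a different index to each
pair defines a balanced word $W_\pi$. Put $s(\pi)=s(W_\pi)$, which is $-1$ raised
to the number of crossings, and $w(\pi)=\Re\,\EE\tau(W_\pi)$. Gluing the sides of
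a $2p$-gon according to $\pi$ gives a rooted bipartite map with one face. It has
$b(\pi)\ge1$ row vertices, $b'(\pi)\ge1$ column vertices and genus $g(\pi)$, where
$b+b'=p+1-2g$. Wick's formula reads
\begin{equation}\label{wick}
\EE\tau\bigl((\bH\bH^*)^p\bigr)=\sum_\pi N^{b(\pi)}T^{b'(\pi)}w(\pi).
\end{equation}
If $g(\pi)=0$, the word cancels completely and $w(\pi)=s(\pi)=1$.

For a channel, a fixed word acts as it does on $l^2(\ZZ)$, except on a bounded
number of basis vectors. As $n\to\infty$, it follows from \eqref{weyl} that
$\eps\to\eps(\nu)$, and that $w(\pi)$ tends to the number $w_\nu(\pi)$ computed on
$l^2(\ZZ)$, where balanced words are scalars. The moments \eqref{wick} are at most
$N_-N_+^p\,p!$, so their limits determine a measure. By \eqref{lim}, $I(\nu)$ is
the integral of $\log(1+\lambda/t)$ against this measure.

\subsection{The fermionic matrix}

Let $C=[c_{ab}]$ be an $N\times T$ array of matrices satisfying the CAR,
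$c_ec_{e'}+c_{e'}c_e=0$ and $c_ec_{e'}^*+c_{e'}^*c_e=\delta_{ee'}I$. They generate a
full matrix algebra, so normalized traces do not depend on the representation.
Since $\tau(c_ec_e^*)=1/2$, the fermionic Wick formula gives
\begin{equation}\label{fwick}
\tau\bigl((2CC^*)^p\bigr)=\sum_\pi N^{b(\pi)}T^{b'(\pi)}s(\pi).
\end{equation}
The following lemma is proven in Appendix~\ref{anx}.

\begin{lemma}\label{spectrum}
The eigenvalues of $CC^*$ lie in $\{0,\ldots,M\}$, and for $k\ge1$ the spectral
projection at $k$ has $\tau$-trace $m_k$. Hence $\Lambda(\sqrt2\,C)=\cK$. Moreover,
with $r=0$ when $NT=0$,
\begin{equation}\label{pascal}
2r(N,T)=r(N-1,T)+r(N,T-1)+1\qquad(N,T\ge1).
\end{equation}
\end{lemma}

\subsection*{Proof of Proposition~\ref{attain}}

If $\eps(\nu_m)\to0$, then $w_{\nu_m}(\pi)\to s(\pi)$ by Lemma~\ref{words}. The
moments therefore converge to those in \eqref{fwick}, and $I(\nu_m)\to\cK$.

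Let $\nu_m$ be the law of $(3^j,\,3^{-j}/2+9^{-m}\eta)$, where $j$ is uniform on
$\{1,\ldots,m\}$ and $\eta$ is an independent standard normal variable. Its
covariances are summable. For two independent samples, $|j-j'|\to\infty$ in
probability, and
\[
[\xi,\xi']=\tfrac12\bigl(3^{j'-j}-3^{j-j'}\bigr)+O\bigl(3^{-m}(|\eta|+|\eta'|)\bigr)
\]
tends to $1/2$ modulo one in probability. Hence $\eps(\nu_m)\to0$.

\section{Proof of Theorem~\ref{main}, cases i) and iii)}\label{prf-nil}

In this section $U$ is any random $n\times n$ unitary matrix. All constants are
independent of $n$ and of the law of $U$, so the bounds pass to the
limit~\eqref{lim}.

\subsection{From Gaussian to nilpotent entries}

Let $\sigma=\bigl[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\bigr]$ act on
$\CC^2$, with basis $|0\rangle,|1\rangle$. Copies of $\sigma$ with different
subscripts act on different new tensor factors, and therefore commute. We omit
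the tensor signs.

\begin{lemma}\label{merge}
Let $Z,Y_1,\ldots,Y_m$ be block matrices of the same size, and let
$\theta_i\ge0$ sum to one. Then
\[
\Lambda\Bigl(Z+\sum_{i=1}^m\sqrt{\theta_i}\,Y_i\sigma_i\Bigr)
\ge\sum_{i=1}^m\theta_i\,\Lambda(Z+Y_i\sigma).
\]
\end{lemma}
\begin{proof}
It is enough to treat $m=2$. The general case follows by merging two terms at a
time, the others being included in $Z$. By scaling, take $t=1$. Let
$Q=(I+ZZ^*)^{-1}$, $\tQ=(I+Z^*Z)^{-1}$ and $J=\tQ Z^*$. For any $Y$,
\begin{equation}\label{square}
I+(Z+Y)^*(Z+Y)=(I+JY)^*\tQ^{-1}(I+JY)+Y^*QY .
\end{equation}
Take $Y=\sum\sqrt{\theta_i}\,Y_i\sigma_i$, and let $\varphi(w)$ be $\tau\log$ of the
right hand side with $J$ replaced by $wJ$. This function is subharmonic by
\eqref{subh}. It is also radial, since conjugation by a diagonal unitary matrix
on the new factors multiplies $Y$ by an arbitrary phase and fixes $Z$. Hence
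$\varphi(1)\ge\varphi(0)$, that is,
\begin{equation}\label{kill}
\Lambda(Z+Y)\ge\Lambda(Z)+\Lambda(Q^{1/2}Y\tQ^{1/2}).
\end{equation}
If $Y=Y_i\sigma$, then $YJY=0$. The right hand side of \eqref{square} is then
$(I+JY)^*(\tQ^{-1}+Y^*QY)(I+JY)$, and $\det(I+JY)=1$. So \eqref{kill} is an
equality, and with $W_i=Q^{1/2}Y_i\tQ^{1/2}$,
\begin{equation}\label{single}
\Lambda(Z+Y_i\sigma)=\Lambda(Z)+\tfrac12\Lambda(W_i).
\end{equation}
Finally, $W=\sqrt{\theta_1}W_1\sigma_1+\sqrt{\theta_2}W_2\sigma_2$ maps the sector
$|11\rangle$ into the sum of the sectors $|01\rangle$ and $|10\rangle$, and this sum
into the sector $|00\rangle$. Therefore
\[
\Lambda(W)=\tfrac14\tau\log\Bigl(I+\sum_i\theta_iW_i^*W_i\Bigr)
+\tfrac14\tau\log\Bigl(I+\sum_i\theta_iW_iW_i^*\Bigr)
\ge\tfrac12\sum_i\theta_i\Lambda(W_i)
\]
by the concavity of $\log\det$. Combine this with \eqref{kill} and
\eqref{single}.
\end{proof}

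With independent copies of $U$, let $Z=[\sqrt2\,U_{ab}\sigma_{ab}]$. Let $Z'$ be the
same array with its $(1,1)$ entry replaced by
\[
\sqrt{2/3}\,(U_1\sigma_1+U_2\sigma_2+U_3\sigma_3).
\]

\begin{lemma}\label{reduce}
$F(\bH)\ge F(Z')\ge F(Z)$.
\end{lemma}
\begin{proof}
Let $Z^{(m)}$ have entries $\sqrt{2/m}\sum_{i=1}^mU_{ab,i}\sigma_{ab,i}$. In the
expansion of $\EE\tau((Z^{(m)}Z^{(m)*})^p)$, a term vanishes unless each $\sigma$
occurs as often as its adjoint. The terms in which some $\sigma$ occurs at least
twice without a star contribute $O(1/m)$. Since
$\tau(\sigma\sigma^*)=\tau(\sigma^*\sigma)=1/2$, the others converge to
\eqref{wick}. Thus $F(Z^{(m)})\to F(\bH)$ by the method of moments.

Take $m$ divisible by three. Conditionally on the unitary matrices, use
Lemma~\ref{merge} to merge all the terms of each entry other than $(1,1)$, and to
merge the terms of that entry in three equal groups. Taking expectations gives
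$F(Z^{(m)})\ge F(Z')$. One more application gives $F(Z')\ge F(Z)$.
\end{proof}

The matrices $\Gamma_e\sigma_e$ satisfy the CAR, and this remains true when three
of them are replaced with their sum divided by $\sqrt3$. So replacing each $U_e$
with $\Gamma_e$ turns both $Z$ and $Z'$ into a representation of $\sqrt2\,C$.

\subsection{At most two antennas on one side}

We show that $\Lambda(Z)\ge\cK$ for every value of the unitary matrices. If $N=1$,
then $ZZ^*$ does not depend on them, and there is equality. If $N=2$, write
\[
tI+ZZ^*=\begin{bmatrix}D_1&B\\B^*&D_2\end{bmatrix},\qquad
D_a=tI+2\sum_b\sigma_{ab}\sigma_{ab}^*,\qquad
B=2\sum_bV_b\,\sigma_{1b}\sigma_{2b}^*,
\]
where $V_b=U_{1b}U_{2b}^*$. This matrix is positive definite, so that
\[
\tau\log(tI+ZZ^*)=\tau\log D_1+\tau\log D_2
-\sum_{k\ge1}\frac1k\,\tau\bigl((D_1^{-1}BD_2^{-1}B^*)^k\bigr).
\]
Expand the $k$th trace. The $D_a$ are diagonal, so each term is the normalized
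trace of a word in the $V_b,V_b^*$, multiplied by the trace of a product of
matrices with nonnegative entries. The first factor has modulus at most one. The
second does not depend on the $V_b$, and vanishes unless each $V_b$ occurs as
often as $V_b^*$. When $U_e=\Gamma_e$, the matrices $V_b$ commute, and all these
words equal the identity. This choice therefore minimizes $\Lambda(Z)$. With
Lemma~\ref{reduce} and Proposition~\ref{attain}, case i) is proven.

\subsection{High SNR}

Here the constants depend only on $N$ and $T$. Let $r=r(N,T)$, let
$D=2^{NT+2}n$ be the block size of $Z'$, and let
$\Sigma=U_2U_1^*U_3+U_3U_1^*U_2$. Denote by $\lambda_1\ge\lambda_2\ge\cdots$ the
eigenvalues of $Z'Z'^*$, and by $s_1\ge\cdots\ge s_n$ the singular values of
$\Sigma$.

\begin{lemma}\label{triang}
There is $c\in(0,1)$ such that $\lambda_{rD}\ge c$ and $\lambda_{rD+j}\ge cs_j^2$
for $1\le j\le n$.
\end{lemma}
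\begin{proof}
Write $B\succeq B'$ if $B'=L_1BL_2$ with $\|L_1\|$ and $\|L_2\|$ bounded by
constants. It suffices to prove that
\begin{equation}\label{dominate}
Z'\succeq I_{rD}\oplus\Sigma .
\end{equation}
This property implies $Z'\succeq I_{rD}$. It persists, with the new value of $D$,
when tensor factors on which $Z'$ acts trivially are added. We argue by induction
on $N+T$.

If $N=T=1$, let $y=U_2\sigma_2+U_3\sigma_3$. Splitting the first factor and taking a
Schur complement,
\[
\sqrt{3/2}\,Z'=\begin{bmatrix}y&U_1\\0&y\end{bmatrix}
\succeq I_{4n}\oplus yU_1^*y=I_{4n}\oplus\Sigma\sigma_2\sigma_3
\succeq I_{4n}\oplus\Sigma .
\]
This is \eqref{dominate}, since $r=1/2$ and $D=8n$.

Otherwise, split the factor of $\sigma_{NT}$ into its states $0$ and $1$. Group the
rows as (rows $<N$, state $0$), (row $N$, state $0$), (all rows, state $1$). Group
the columns as (all columns, state $0$), (column $T$, state $1$), (columns $<T$,
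state $1$). Then
\[
Z'=\begin{bmatrix}Z'_{N-1,T}&0&0\\ *&\sqrt2\,U_{NT}&0\\0&*&Z'_{N,T-1}\end{bmatrix},
\]
where the subscripts denote upper left subarrays, with block size $D/2$. At least
one of these two subarrays is nonempty. Apply \eqref{dominate} to it, and reduce
the other one to an identity, possibly of size zero. We obtain a bounded block
triangular matrix whose diagonal blocks are identities, except for one copy of
$\Sigma$. Bounded row and column operations, with the identities as pivots, remove
the off-diagonal blocks. By \eqref{pascal}, the identities have total size $rD$.
\end{proof}

Choose a constant $a\ge2M$ that bounds $\|Z'\|^2$. For $t\le1$, the function
$\psi_t(\lambda)=\log((t+\lambda)/(2+a))$ is negative on $[0,a]$. Let $P_t$ be the
Hermite polynomial that interpolates $\psi_t(\lambda)/\lambda$ and its derivative at
$2,4,\ldots,2M$, and put
\[
g_t(\lambda)=\lambda\Bigl(P_t(\lambda)-C_1\prod_{k=1}^M(\lambda-2k)^2\Bigr).
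\]
The derivatives of $\psi_t(\lambda)/\lambda$ on $[c,a]$ are bounded uniformly in
$t\le1$. For a large enough constant $C_1$, the interpolation error formula gives
$g_t\le\psi_t$ on $[c,a]$. The product is at least one on $[0,c]$, so we can also
ensure that $g_t\le0$ on all of $[0,a]$. The coefficients of $g_t$ are bounded
uniformly in $t\le1$, and $g_t(0)=0$, $g_t(2k)=\psi_t(2k)$ for $1\le k\le M$.

By Lemma~\ref{triang},
\[
D\Lambda(Z')\ge rD\log\frac{2+a}t+\sum_{j\ge1}g_t(\lambda_j)
+\sum_{j=1}^n\log\Bigl(1+\frac{cs_j^2}t\Bigr).
\]
Only balanced words contribute to the moments of $Z'Z'^*$, and their coefficients
are real. Lemma~\ref{words} therefore gives
\[
\EE\tau\,g_t(Z'Z'^*)\ge\sum_{k=1}^Mm_k\psi_t(2k)-C_2\eps .
\]
Since $s_j^2\le4$, concavity gives
$\log(1+cs_j^2/t)\ge\frac14s_j^2\log(1+4c/t)$. As $\EE\sum_js_j^2=n\eps$, we conclude
that
\[
F(\bH)\ge F(Z')\ge\cK+\eps\bigl(2^{-NT-4}\log(1+4c/t)-C_2\bigr).
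\]
The bracket is at least one when $t$ is small enough. This proves case iii).

\section{Proof of Theorem~\ref{main}, case ii)}\label{prf-poly}

We may assume that $N\le T$, since exchanging $N$ and $T$ at fixed $t$ replaces
$\rho$ with $\rho N/T$. The hypothesis is then $\rho\le\kappa T^{1/14}$. In this
section $\eps=\eps(\nu)$, and all implied constants are absolute.

Given weights $w(\pi)\in[-1,1]$, define a linear functional by
\[
\cL_w(x^p;c,y)=\sum_{\pi\text{ of order }p}c^{b(\pi)-1}y^{2g(\pi)}w(\pi),
\qquad p\ge1 .
\]
For a Gaussian model of size $N'\times T'$ with $N'\le T'$, the values at
$c=N'/T'$, $y=1/T'$ are the moments of a probability measure on $[0,\infty)$,
namely the mean eigenvalue distribution of $\bH\bH^*/T'$. Let
$\Delta=\cL_{w_\nu}-\cL_s$. It is even in $y$ and vanishes at $y=0$. Let
$\Delta_1(\,\cdot\,;c)$ be its coefficient of $y^2$.

We use the representation
\begin{equation}\label{fourier}
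\log(1+\rho x)=2\int_0^\infty e^{-\omega/\sqrt\rho}f_\omega(x)\,\frac{d\omega}\omega,
\qquad f_\omega(x)=1-\cos(\omega\sqrt x).
\end{equation}
The functionals are applied to $f_\omega$ term by term. For $c,y\in[0,1]$, the term
of order $p$ in $\cL_w(f_\omega)$ is bounded by
$\omega^{2p}p!/(2p)!\le(\omega^2/p)^p$.

\subsection{An expansion with an error proportional to $\eps$}

\begin{lemma}\label{expand}
For $c=N/T$ and $\omega>0$, one has
$\Delta_1(f_\omega;c)=O(\eps(\omega^6+\omega^{56}))$ and
\[
\Delta(f_\omega;c,1/T)=T^{-2}\Delta_1(f_\omega;c)
+O\bigl(\eps T^{-4}(\omega^{10}+\omega^{56})\bigr).
\]
\end{lemma}
\begin{proof}
Genus one requires $p\ge3$, and higher genus requires $p\ge5$. For $\omega\le1$, the
result thus follows from Lemma~\ref{words}. For $\omega>1$, let
$d=\lceil e\omega^2\rceil$. By the same lemma, the orders $p>d$ contribute
$O(\eps)$ to $\Delta_1$ and $O(\eps T^{-4})$ to the remainder. It remains to treat the
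Taylor polynomial $P$ of $f_\omega$ of degree $d$. Since $0\le f_\omega\le2$ and
$\sum_{p>d}(\omega^2/p)^p\le1$, every Gaussian model satisfies
\begin{equation}\label{three}
|\cL_w(P;N'/T',1/T')|\le3\qquad(1\le N'\le T').
\end{equation}

\emph{Step 1: finitely many paths.} Let $\theta$ be a real antisymmetric
$m\times m$ matrix, and let $V_1,\ldots,V_m$ be unitary with
$V_iV_j=e^{\imath\theta_{ij}}V_jV_i$. Substituting $V_{i_e}$ for the letter of the
$e$th pair turns $W_\pi$ into the scalar
$\exp(\imath\sum_{e<e'}J_{ee'}\theta_{i_ei_{e'}})$. Here $J$ depends only on $\pi$, and
$J_{ee'}$ is $\pm1$ if the two pairs cross and $0$ otherwise. Define
\[
w^\theta(\pi)=\frac{s(\pi)}{m^p}\sum_{i_1,\ldots,i_p=1}^m
\cos\Bigl(\sum_{e<e'}J_{ee'}\theta_{i_ei_{e'}}\Bigr).
\]
These weights satisfy \eqref{three}. Indeed, when $\theta/2\pi$ is rational, the
$V_i$ can be taken as tensor products of clock and shift matrices. Then $w^\theta$
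is the limit of the weights of $U=V_i\otimes\Gamma_j$, with $i$ uniform and $j$
independent and uniform on a growing set. General $\theta$ follow by continuity.

Consequently, $\eta\mapsto\cL_{w^{\eta\theta}}(P;N'/T',1/T')$ is a finite sum of
cosines, bounded by $3$ on $\RR$, with frequencies at most $d^2\max|\theta_{ij}|$.
By Bernstein's inequality, its second derivative is at most
$3d^4\max\theta_{ij}^2$ in modulus. It is even and $w^0=s$, so
\begin{equation}\label{bern}
|(\cL_{w^\theta}-\cL_s)(P;N'/T',1/T')|\le2d^4\max_{i,j}\theta_{ij}^2 .
\end{equation}

\emph{Step 2: sampling the paths.} Draw $\xi_0,\ldots,\xi_m$ independently from $\nu$,
and let $V_i=U_{\xi_i}U_{\xi_0}^*\otimes\Gamma_i\Gamma_0$, the $U_\xi$ acting on
$l^2(\ZZ)$. For $i\ne j$, their commutation phases $\theta_{ij}\in[-\pi,\pi]$ satisfy
\[
e^{\imath\theta_{ij}}
=-\exp2\imath\pi\bigl([\xi_0,\xi_i]+[\xi_i,\xi_j]+[\xi_j,\xi_0]\bigr).
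\]
Hence $\EE|1-e^{\imath\theta_{ij}}|^2=\eps$, and $\EE\max\theta_{ij}^2=O(m^2\eps)$.

Group the terms of $\EE w^\theta(\pi)$ according to which indices coincide. A
pattern with $k$ distinct indices has proportion $m(m-1)\cdots(m-k+1)/m^p$, so
$\EE w^\theta(\pi)$ is a polynomial in $1/m$ of degree less than $p$. Its value at
$0$ comes from distinct indices. It equals $w_\nu(\pi)$, because
$V_iV_j^*=U_{\xi_i}U_{\xi_j}^*\otimes\Gamma_i\Gamma_j$. By \eqref{bern},
$\Delta(P;N'/T',1/T')$ is thus the value at $0$ of a polynomial of degree at most
$d$ that is $O(d^4m^2\eps)$ at each point $1/m$.

\emph{Step 3: interpolation.} Markov's inequality states that a polynomial $q$ of
degree at most $d$ satisfies $\max|q'|\le(2d^2/a)\max|q|$ on $[0,a]$. So if every
point of $[0,a]$ is within $a/(4d^2)$ of a given subset, then $\max|q|$ is at most
twice the supremum of $|q|$ on that subset. Take $a=1/(4d^2)$ and the points $1/m$
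with $4d^2\le m\le16d^4$. This gives
\begin{equation}\label{apriori}
\Delta(P;N'/T',1/T')=O(d^{12}\eps)\qquad(1\le N'\le T').
\end{equation}
Now $\Delta(P;c,y)$ has degree at most $d$ in each variable. Interpolate in $c$ for
each $T'\ge4d^2$, and then in $y$. The bound \eqref{apriori} extends to
$c\in[0,1]$, $y\in[0,1/(4d^2)]$, where each derivative in $y$ costs at most a factor
$8d^4$. Taylor's formula yields
\[
\Delta_1(P;c)=O(d^{20}\eps),\qquad
\Delta(P;c,1/T)-T^{-2}\Delta_1(P;c)=O(d^{28}\eps T^{-4})
\]
for $T\ge4d^2$. For $T<4d^2$, the second estimate follows from the first and from
\eqref{apriori}. As $d\le4\omega^2$, the lemma is proven.
\end{proof}

Integrating with \eqref{fourier}, we obtain
\begin{equation}\label{expansion}
\frac{I(\nu)-\cK}N=\frac{\mathcal A(\rho)}{T^2}
+O\Bigl(\eps\,\frac{\rho^5+\rho^{28}}{T^4}\Bigr),\qquad
\mathcal A(\rho)=2\int_0^\infty e^{-\omega/\sqrt\rho}\Delta_1(f_\omega;c)\frac{d\omega}\omega .
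\end{equation}
The function $\mathcal A$ is real analytic on $(0,\infty)$.

\subsection{The sign of the leading term; end of the proof}

\begin{lemma}\label{sign}
Let $u\in(0,1)$ solve $u=\rho(1-u)(1-cu)$. Then $\mathcal A(\rho)\ge\eps u^3/6$.
\end{lemma}
\begin{proof}
We use the standard decomposition of a one-face map into a core and trees (see
\cite{cms}). The core is obtained by removing vertices of degree one repeatedly.
Each removal cancels two cyclically adjacent letters, so a map and its core have
the same $w_\nu$ and the same $s$.

By Euler's formula, a core of genus one has either two vertices of degree three
joined by three paths, or one vertex of degree four carrying two loops. Let
$k_1,k_2,k_3$ be the lengths of these paths, with $k_3=0$ in the second case. The
$k_i$ have the same parity, since the map is bipartite. Two edges cross in the
pairing exactly when they belong to different paths. Hence a core with $k$ edges
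satisfies
\begin{equation}\label{parity}
s(\pi)=(-1)^{k_1k_2+k_2k_3+k_3k_1}=(-1)^k .
\end{equation}
There are $O(k^3)$ rooted cores with $k$ edges. In particular, the number of
pairings of genus one grows at most exponentially with their order.

For small $\rho$, we may therefore integrate term by term:
\[
\mathcal A(\rho)=-\sum_{p\ge3}\frac{(-\rho)^p}p
\sum_{\pi\text{ of order }p,\ g(\pi)=1}c^{b(\pi)-1}\bigl(w_\nu(\pi)-s(\pi)\bigr).
\]
A map is recovered from its core by planting a plane tree in each corner. With
weight $-\rho$ per edge and $c$ per new row vertex, the generating functions
$\alpha$ and $\tilde\alpha$ of the trees at a row corner and at a column corner
satisfy
\[
\alpha=(1+\rho\tilde\alpha)^{-1},\qquad\tilde\alpha=(1+c\rho\alpha)^{-1}.
\]
Thus $\alpha=1-u$, $\tilde\alpha=1-cu$ and $\rho\alpha\tilde\alpha=u$. A core with $k$
edges has $k$ corners of each kind. Moving the root from an arbitrary edge to an
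edge of the core replaces $1/p$ with $1/k$. Using \eqref{parity}, we get
\[
\mathcal A(\rho)=\sum_{k\ge3}\frac{u^k}k
\sum_{\substack{\pi\text{ core of order }k\\ g(\pi)=1}}
c^{b(\pi)-1}\bigl(1-s(\pi)w_\nu(\pi)\bigr).
\]
This series converges for $|u|<1$, so the identity extends to all $\rho>0$ by
analyticity. All its terms are nonnegative. The core of order three has the word
$U_1U_2^*U_3U_1^*U_2U_3^*$, with $b=1$ and $1-sw_\nu=\eps/2$.
\end{proof}

Since $u\ge\rho(1-u)^2$, we have $u\ge\min(\rho,1)/4$. When $\rho\le\kappa T^{1/14}$,
the error in \eqref{expansion} is therefore $O(\kappa^2+\kappa^{28})$ times
$\eps u^3/T^2$. For a small enough absolute constant $\kappa$,
\[
I(\nu)\ge\cK+\frac{Nu^3}{12T^2}\,\eps(\nu).
\]
This completes the proof of Theorem~\ref{main}.

\section{Proof of Theorem~\ref{gap}}\label{prf-gap}

Fix a random unitary matrix $U$, and write $F_{N,T}(t)=F(\bH)$ for its Gaussian
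model of size $N\times T$, with $F_{N,T}=0$ if $NT=0$. Let
$Q=(tI+\bH\bH^*)^{-1}$ and $\tQ=(tI+\bH^*\bH)^{-1}$, and let $P$ and $\tP$ be the last
diagonal blocks of $tQ$ and $t\tQ$. Put
\[
R_{N,T}=-tF_{N,T}'(t)=\EE\tau(\bH^*Q\bH)\le N_- .
\]

\begin{lemma}\label{cavity}
For all $N,T\ge1$ and $t>0$,
\begin{gather}
2F_{N,T}-F_{N-1,T}-F_{N,T-1}\ge\log(N_+/t),\label{corner}\\
R_{N,T}\le R(N,T+1,t).\label{rbound}
\end{gather}
\end{lemma}
\begin{proof}
By the Schur complement formula, the left hand side of \eqref{corner} is
$-\EE(\tau\log P+\tau\log\tP)$. The holomorphic part of the differential of $Q\bH$ is
$tQ\,d\bH\,\tQ$. By exchangeability of the rows and of the columns, Gaussian
integration by parts and \eqref{cov},
\[
\frac{tR_{N,T}}{NT}=t\,\EE\tau\bigl(h_{NT}^*[Q\bH]_{NT}\bigr)=\EE\tau(U^*PU\tP),
\]
where $U$ is independent of $\bH$. The left hand side is at most $t/N_+$. By the
arithmetic--geometric mean inequality and Jensen's inequality, the right hand
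side is at least $\exp\EE(\tau\log P+\tau\log\tP)$. This proves \eqref{corner}.

Let $h$ be the last block row of $\bH$, and let $\tQ'$ be the analogue of $\tQ$
without this row. Then $P=(I+h\tQ'h^*)^{-1}$. By independence and interlacing,
\[
t\,\EE\tau(h\tQ'h^*)=T-R_{N-1,T}\le T+1-R_{N,T}.
\]
Jensen's inequality gives $1-R_{N,T}/N=\EE\tau(P)\ge t/(t+T+1-R_{N,T})$. Equivalently,
$(N-R_{N,T})(T+1-R_{N,T})\ge tR_{N,T}$, which implies \eqref{rbound}.
\end{proof}

Assume now that $N\le T$. The function $\Psi$ is symmetric in $(x,y)$, vanishes on
the axes and as $t\to\infty$, and satisfies
\[
-t\,\partial_t\Psi=R,\qquad
\partial_x\Psi=\log\frac x{x-R}=\log\Bigl(1+\frac{y-R}t\Bigr).
\]
By \eqref{rbound}, $\delta(t)=\Psi(N,T+1,t)-F_{N,T}(t)$ is nonnegative and
nonincreasing. Also,
\begin{equation}\label{extra}
0\le\Psi(N,T+1,t)-\Psi(N,T,t)\le\int_0^1\log(1+N/s)\,ds\le2\sqrt N .
\end{equation}

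\emph{Upper bounds.} It follows that $I(\nu)\le I_{\rm MP}+2\sqrt N$, and the same
bound holds for $\cK$ by Proposition~\ref{attain}. When $t$ goes from $1$ to a
value $t<1$, the quantity $\cK$ increases by at most $r(N,T)\log(1/t)$. Since
$N-R\le\sqrt{tN}$, the function $\Psi$ increases by at least
$N\log(1/t)-2\sqrt N$. Hence $\cK\le I_*+4\sqrt N$ for all $t$.

\emph{Lower bound.} Write $\Psi(x,y)=\Psi(x,y,1)$. At $t=1$,
\[
|\partial_x^2\Psi|,\ |\partial_y^2\Psi|\le\frac1{1+x+y-2R}
=\frac1{\sqrt{(x-y)^2+2(x+y)+1}},
\]
and $\partial_x\Psi+\partial_y\Psi=\log(1+x+y-R)$, with
$R\ge\min(x,y)-\sqrt{\min(x,y)}$. For integers $x,y\ge1$, Taylor's formula gives
\[
2\Psi(x,y)-\Psi(x-1,y)-\Psi(x,y-1)\le\log\max(x,y)+\frac4{\sqrt{x+y}} .
\]
Let $E(x,y)=\Psi(x,y)+r(x,y)\log(1/t)-F_{x,y}(t)$. This function vanishes on the
axes, and by \eqref{pascal} and \eqref{corner},
\[
E(x,y)\le\tfrac12E(x-1,y)+\tfrac12E(x,y-1)+\frac2{\sqrt{x+y}} .
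\]
Start a walk at $(N,T)$ that lowers one of its coordinates, chosen by a fair coin,
until it hits an axis. By \eqref{pascal}, its number of steps $\vartheta$ has mean
$2r(N,T)\le2N$. The successive values of $x+y$ are distinct positive integers, so
\[
E(N,T)\le4\,\EE\sqrt\vartheta\le6\sqrt N .
\]
For $t\le1$, we have $\Psi(N,T,t)\le\Psi(N,T)+N\log(1/t)$, and therefore
$F_{N,T}(t)\ge I_*-6\sqrt N$. For $t\ge1$, this bound at $t=1$ and \eqref{extra} give
$\delta(t)\le\delta(1)\le8\sqrt N$, and therefore $F_{N,T}(t)\ge I_*-8\sqrt N$. The
theorem follows from \eqref{lim}.

\appendix
\section{Proof of Lemma~\ref{spectrum}}\label{anx}

Represent the CAR on the exterior algebra of $\CC^N\otimes\CC^T$. The operators
$e_{aa'}=\sum_bc_{ab}^*c_{a'b}$ define the natural representation of
$\mathfrak{gl}_N$ on this space. Its character is $\chi(x)=\prod_{i=1}^N(1+x_i)^T$, and
its irreducible components $V_\lambda$ have $T\ge\lambda_1\ge\cdots\ge\lambda_N\ge0$.
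With $E_{aa'}$ the matrix units,
\[
CC^*=TI-\Omega,\qquad\Omega=\sum_{a,a'}E_{aa'}\otimes e_{a'a}.
\]
It is classical \cite{pp} that $\Omega$ acts as the scalar $\lambda_i-i+1$ on the
component of $\CC^N\otimes V_\lambda$ whose diagram $\lambda^{(i)}$ has one more box
in row $i$. On this component, $CC^*$ equals $M-l_i$, where
$l_i=\lambda_i+N-i\in\{0,\ldots,M\}$.

To sum the multiplicities, we use a variant of Macdonald's difference operator
\cite{mac}. Let $\mathcal V$ be the Vandermonde determinant, let $\mathcal T_j$
substitute $qx_j$ for $x_j$, and put
$\mathcal D=\mathcal V^{-1}\sum_jx_j\mathcal T_j\mathcal V$. The character formula
$\chi_\lambda=\det[x_j^{l_i}]/\mathcal V$ gives
$\mathcal D\chi_\lambda=\sum_iq^{l_i}\chi_{\lambda^{(i)}}$, where a term is zero if
$\lambda^{(i)}$ is not a partition. Hence $\tau(q^{M-CC^*})$ is the value at
$x=(1,\ldots,1)$ of
\begin{align*}
\frac{\mathcal D\chi}\chi
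&=\sum_jx_j\Bigl(\frac{1+qx_j}{1+x_j}\Bigr)^T\prod_{i\ne j}\frac{qx_j-x_i}{x_j-x_i}\\
&=\frac1{q-1}\sum_j\Res_{w=x_j}\Bigl(\frac{1+qw}{1+w}\Bigr)^T\prod_i\frac{qw-x_i}{w-x_i}.
\end{align*}
Letting $x\to(1,\ldots,1)$ and $q=1/z$, we get
\[
\tau\bigl(z^{CC^*}\bigr)=\frac1{1-z}\Res_{w=1}
\Bigl(\frac{w-z}{w-1}\Bigr)^N\Bigl(\frac{w+z}{w+1}\Bigr)^T .
\]
With $\zeta=(w+1)/(w-1)$ and $v=(1-z)/2$, the two fractions are $1-v+v\zeta$ and
$1-v+v/\zeta$. The function under the residue is thus
$\EE\,\zeta^{\beta_{N,v}-\beta'_{T,v}}$. Since $\Res_{w=1}\zeta^j=2\max(j,0)$,
\[
\tau\bigl(z^{CC^*}\bigr)=\frac1v\,\EE(\beta_{N,v}-\beta'_{T,v})^+
=N-\frac1v\,\EE\min(\beta_{N,v},\beta'_{T,v}).
\]
Comparison with \eqref{mk} identifies the multiplicities.

Finally, take $v=1/2$ and use the symmetry of the binomial law:
\begin{align*}
r(N,T)-r(N-1,T)&=\PP(\beta_{N-1,v}<\beta'_{T,v})=\PP(\beta_{M,v}\le T-1),\\
r(N,T)-r(N,T-1)&=\PP(\beta'_{T-1,v}<\beta_{N,v})=\PP(\beta_{M,v}\ge T).
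\end{align*}
Adding these identities gives \eqref{pascal}.

\end{document}
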